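# How Much Can Covariate Shift Help? Exact Best-Case Rates for Spectral Algorithms in Misspecified Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much faster than the usual minimax rate kernel regression can converge under covariate shift. Liu and Guo bounded the error of importance-weighted spectral algorithms in terms of $1/\beta+(\alpha_0-1/\beta)/p$, where $\beta$ is the eigenvalue decay rate, $\alpha_0$ is the embedding index, and $p\ge1$ indexes a moment condition on the density ratio $w$. We show that the same expression at the negative value $p=-q$ gives a lower bound for every kernel and every estimator whenever $1/w$ has a finite $q$th moment. The case $q=1$ covers all source distributions, as well as sequential sampling. The weighted spectral algorithm attains the bound on examples with bounded $w$. In particular, for source exponent $r>\alpha_0/2$, the minimax exponents of problems with bounded $w$ fill the interval from $r/(2r+1/\beta)$ to $r/(2r+(2/\beta-\alpha_0)_+)$. We find the best exponent throughout the misspecified range too. Finally, for Sobolev kernels and an arbitrary target distribution, we compute the best exponent from the multifractal spectrum of the target and characterize the targets for which a shift can help.

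## 1 Introduction

A mismatch between training and test inputs is usually treated as a defect. A method is then called optimal if it recovers the rate that would hold without the mismatch. However, the test distribution need not be the most informative one to sample from, so this benchmark does not say how fast learning can be for a given pair of distributions.

We study this question for least squares regression. Let $\mathcal X$ be a compact metric space with a source distribution $\rho^S$ and a target distribution $\rho^T\ll\rho^S$, and put $w=d\rho^T/d\rho^S$. We observe $n$ independent pairs with $x_i\sim\rho^S$ and $y_i\sim\rho(\cdot\mid x_i)$. The aim is to estimate $f_\rho(x)=\int y\,d\rho(y\mid x)$, with the error measured under $\rho^T$.

Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H$. Writing $K_x=K(\cdot,x)$, define on $\mathcal H$
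$$L=\int K_x\otimes K_x\,d\rho^T(x),\qquad \hat L=\frac1n\sum_{i=1}^n w(x_i)\,K_{x_i}\otimes K_{x_i}.$$

**Definition 1 (Filter functions).** Functions $g_\lambda:[0,\infty)\to[0,\infty)$ form a filter of qualification $\tau\ge1$ if, for some constants $E,F$ and all $t\ge0$,
$$t^\theta g_\lambda(t)\le E\lambda^{\theta-1}\quad(0\le\theta\le1),\qquad t^\theta|1-tg_\lambda(t)|\le F\lambda^\theta\quad(0\le\theta\le\tau).$$

Ridge regression, gradient flow and spectral cutoff are examples. Our upper bounds have bounded $w$, so they use these inequalities only for $t\le\kappa^2\|w\|_\infty$. The weighted spectral algorithm is
$$\hat f_\lambda=g_\lambda(\hat L)\,\frac1n\sum_{i=1}^n w(x_i)y_iK_{x_i}.\tag{1}$$

Liu and Guo [1] analyzed (1) without requiring $f_\rho\in\mathcal H$. Under Assumptions 2–4 below and a Bernstein-type moment condition on $w$ with parameter $p\in[1,\infty]$, they obtained the $L^2$ rate $n^{-sr}$ at $\lambda=n^{-s}$. Up to an arbitrarily small loss,
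$$\frac1s=\max\{2r,\alpha_0\}+\frac1\beta+\frac{\alpha_0-1/\beta}{p}.\tag{2}$$
For bounded $w$ (that is, $p=\infty$) and $2r>\alpha_0$, this is the minimax rate without shift. It is therefore optimal in the worst case over pairs of marginals. We determine how far it can be improved for an individual pair. There are two contributions.

1. We prove a lower bound valid for every kernel and every pair of marginals (Theorem 1). Algorithm (1) attains it on explicit examples, with the tuning (2) evaluated at negative $p$ (Theorem 2). For $2r>\alpha_0$, the rate of [1] is optimal on every problem with bounded $w$ if and only if $\alpha_0=1/\beta$ (Corollary 1).
2. For Sobolev kernels we find the best exponent separately for each target distribution (Theorem 3). Either no sampling scheme improves the exponent, or arbitrarily mild shifts, in the sense of Assumption 1, already do (Corollary 2).

Section 2 states the results and Section 3 compares them with earlier work. Section 4 contains the proofs, which use three lemmas from the Appendix.

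## 2 Main Results

Positive moments of $w$ limit how much the source can undersample a region. A lower bound needs a limit on oversampling.

**Assumption 1 (Negative moment of density ratio).** For some $q\in[1,\infty]$, $W=\max\{1,\|1/w\|_{L^q(\rho^T)}\}$ is finite.

For $q=1$ this always holds with $W=1$, because $\int w^{-1}d\rho^T=\rho^S(w>0)$. The absence of shift is a case of $q=\infty$.

Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $L$, with eigenfunctions $e_j\in\mathcal H$ orthonormal in $L^2(\rho^T)$. Write $\|\cdot\|_0$ for the $L^2(\rho^T)$ norm. For $\gamma>0$, the interpolation space $[\mathcal H]^\gamma$ consists of the functions $f=\sum_jc_je_j$ with
$$\|f\|_\gamma^2=\sum_jt_j^{-\gamma}c_j^2<\infty.$$
We set $\|f\|_\gamma=\infty$ for other $f$. The next three assumptions are those used in [1].

**Assumption 2 (Source condition).** We have $|y|\le G$ and $\|f_\rho\|_{2r}\le R$, for fixed $r,G,R>0$.

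Let $\mathcal P_r$ be the class of conditional distributions satisfying Assumption 2. The misspecified range is $r<1/2$.

**Assumption 3 (Eigenvalue decay rate).** For some $\beta>1$, $t_j\asymp j^{-\beta}$ for all $j\ge1$.

**Assumption 4 (Embedding index).** The infimum $\alpha_0$ of all $\alpha$ for which $[\mathcal H]^\alpha$ embeds continuously in $L^\infty(\rho^T)$ lies in $[1/\beta,1)$.

For small $r$ the answer also depends on the following property.

**Definition 2 (Regular kernels).** A kernel is *regular* if the $\varepsilon$-covering numbers of $\{K_x:x\in\mathcal X\}\subset\mathcal H$ grow at most polynomially in $1/\varepsilon$.

Every Hölder continuous kernel on a compact subset of $\mathbb R^d$ is regular. This includes the *Sobolev kernels of order* $m>d/2$, by which we mean kernels on $[0,1]^d$ with $\mathcal H=H^m([0,1]^d)$ up to equivalence of norms. Matérn kernels are examples.

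**Definition 3 (Minimax exponent).** Fix $K,\rho^S,\rho^T$ and $0\le\gamma\le\min\{2r,1\}$. Estimators $\hat f_n$ *achieve the exponent* $\zeta$ if, for every $\epsilon>0$,
$$\sup_{\rho\in\mathcal P_r}\mathbb P\big(\|\hat f_n-f_\rho\|_\gamma>n^{-\zeta+\epsilon}\big)\to0.$$
The *minimax exponent* $\zeta^*$ is the supremum of the achievable exponents. Estimators may depend on the kernel and on both marginals.

Put
$$\nu_q=\frac1\beta-\frac{\alpha_0-1/\beta}{q},\qquad Z_q(a)=\min\left\{\frac12,\ \frac{a-\gamma}{2(a+\nu_q)}\right\}.$$
We use $Z_q$ only for $a\ge\alpha_0-1/\beta$, where $a+\nu_q\ge1/\beta$.

**Theorem 1.** *Under Assumptions 1–4,*
$$\zeta^*\le Z_q(\max\{2r,\mathbf T\}),$$
*where $\mathbf T=\alpha_0$ in general and $\mathbf T=\alpha_0-1/\beta$ for regular kernels. The bound with $q=1$ remains true if each $x_i$ may be chosen in $\operatorname{supp}\rho^T$ after seeing the earlier observations, even when $f_\rho$ is known to be continuous there.*

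The next theorem shows that neither $\nu_q$ nor the two thresholds can be improved.

**Theorem 2.** *Let $\beta>1$, $1/\beta<\alpha_0<1$ and $\mathbf T\in\{\alpha_0,\alpha_0-1/\beta\}$. There are a kernel and a target satisfying Assumptions 3 and 4, with the kernel regular if $\mathbf T=\alpha_0-1/\beta$, for which the following holds.*

*For every $q\in[1,\infty]$ there is a source that has bounded $w$ and satisfies Assumption 1. On this source, for every filter, every $r\in(0,\tau]$ and every $0\le\gamma\le\min\{2r,1\}$, algorithm (1) with*
$$a=\max\{2r,\mathbf T\},\qquad\lambda=(n^{-1}\log^4n)^{1/(a+\nu_q)}$$
*achieves the exponent $Z_q(a)$.*

*For $\mathbf T=\alpha_0-1/\beta$ and $\gamma=0$, one may use any Sobolev kernel on $[0,1]$ of order $(1+\beta-\alpha_0\beta)/2$.*

These examples satisfy all the hypotheses of [1] with $p=\infty$. Combining that paper's upper bound with Theorem 1 for $q=1$, and letting $q$ vary in Theorem 2, gives the full range of possible exponents.

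**Corollary 1.** *Let $\gamma=0$ and $\alpha_0/2<r\le\tau$. If Assumptions 2–4 hold and $w$ is bounded, then*
$$\frac{r}{2r+1/\beta}\ \le\ \zeta^*\ \le\ \frac{r}{2r+(2/\beta-\alpha_0)_+}.$$
*The endpoints coincide if and only if $\alpha_0=1/\beta$. Otherwise every value in the interval occurs, for one Sobolev kernel and one target, as the source varies.*

For example, take $K(x,x')=e^{-|x-x'|}$ on $[0,1]$, and give each odd multiple of $2^{-k}$ in $(0,1)$ target mass proportional to $4^{-k}$. Then $\beta=3$ and $\alpha_0=2/3$. For $r=1/2$, the rate in [1] is $n^{-3/8}$, and this is optimal without shift. On a suitable source with bounded $w$, the same algorithm with a smaller $\lambda$ achieves $n^{-1/2+\epsilon}$.

We next fix a Sobolev kernel on $[0,1]^d$ and an *arbitrary* target, dropping Assumptions 3 and 4. Put $\eta=2m-d$ and let $\mathcal D_k$ be the partition into dyadic cubes of side $2^{-k}$. The multifractal moment spectrum (usually called the $L^q$-spectrum) of the target is
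$$\Lambda(u)=\limsup_{k\to\infty}\frac1k\log_2\sum_{Q\in\mathcal D_k}\rho^T(Q)^u,\qquad0<u\le1.$$
It is convex and nonincreasing, with $0\le\Lambda(u)\le d(1-u)$. For $q\in[1,\infty]$ and $v=1/(q+1)$, define
$$u_q=\inf\{u\in(0,1]:\Lambda(u)<\eta(u-v)\},\qquad\vartheta_q=\frac{u_q-v}{1-v},\qquad\mathbf T_q=1-\frac{1-u_\infty}{q}-\vartheta_q.$$
Note that $\vartheta_\infty=u_\infty$. Also $u_q\ge u_\infty$, which gives $\mathbf T_q\le1-u_\infty$.

**Theorem 3.** *Consider a Sobolev kernel and any target. Let $\gamma=0$, $q\in[1,\infty]$, $r>0$ and $\mathbf T_q\le2r\le1$.*

1. *Every source satisfying Assumption 1 has $\zeta^*\le r/(2r+\vartheta_q)$. For $q=1$ this also holds under sequential sampling anywhere in the cube.*
2. *There is a source with $w\le2$ and $W\le2$ on which (1), with $\lambda=n^{-s}$, achieves the exponent $sr$ for every $0<s<1/(2r+\vartheta_q)$. For $q=\infty$ one may take $\rho^S=\rho^T$.*
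3. *For finite $q$ we have $\vartheta_q\le u_\infty$, with equality if and only if $\Lambda$ is affine on $(u_\infty,1]$. If Assumption 3 holds, then $u_\infty=1/\beta$.*

**Corollary 2.** *Let $1-u_\infty\le2r\le1$. Without shift, the minimax exponent is $r/(2r+u_\infty)$.*

- *If $\Lambda$ is affine on $(u_\infty,1]$, no source and no sequential sampling rule has a larger exponent.*
- *Otherwise, for every finite $q$, algorithm (1) achieves a strictly larger exponent on some source with $w\le2$ and $\|1/w\|_{L^q(\rho^T)}\le2$.*

The uniform distribution has $\Lambda(u)=d(1-u)$ and falls in the first case. A point of $[0,1]$ with independent Bernoulli$(\pi)$ binary digits has $\Lambda(u)=\log_2(\pi^u+(1-\pi)^u)$. Its law falls in the second case for every $\pi\in(0,1)\setminus\{1/2\}$.

## 3 Related Work and Discussion

Without shift, the rate $n^{-r/(2r+1/\beta)}$ goes back to Caponnetto and De Vito [2]. Fischer and Steinwart [3] and Zhang, Li and Lin [4] used embedding properties to extend it to misspecified problems. The lower bound of [3] is the no-shift case of Theorem 1 with $\mathbf T=\alpha_0$.

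Under covariate shift, the analyses in [1, 5, 6, 7] ask how much of this rate can be retained, and [8] treats estimated density ratios. None of their bounds has a better exponent than the no-shift one. The minimax lower bound of [5] concerns an unfavorable pair of marginals.

The thresholds $\alpha_0$ and $\alpha_0-1/\beta$ appear in [1] as the proved and conjectured limits of optimality. They play a different role here. In our extremal examples, boundedness forces $f_\rho\in[\mathcal H]^{a}$ for every $a<\mathbf T$, so the best exponent no longer depends on $r$ once $2r\le\mathbf T$.

It is known that a shift can be beneficial, both in classification [9] and in kernel regression [10]. The closest results are the following.

- Zamolodtchikov [11] treats Hölder functions of smoothness at most one, with marginals that have locally regular Lebesgue densities. A source can outperform a heavy-tailed target there, and an inequality between two integrability indices limits the gain. Theorems 1 and 2 give the limit for general kernels, source conditions and interpolation norms. Theorem 3 allows singular targets.
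- Pathak, Wainwright and Xiao [12] characterize the minimax risk over an ellipsoid, for a given random design, by a variational formula. We compute the extreme exponents explicitly and include the bound on $|y|$, which produces the thresholds.
- Castro, Willett and Nowak [13] show that active sampling does not improve the rate for Hölder classes under Lebesgue loss. Corollary 2 identifies exactly the targets for which the analogous statement holds for Sobolev kernels.
- Kesseböhmer and Niemann [14] relate Sobolev widths and eigenvalues to the intersection of $\Lambda$ with the line $\eta u$. The quantity $u_\infty$ is theirs, and we use their version of the stopping partitions of Birman and Solomyak [15]. Theorem 3 shows that the translated lines $\eta(u-v)$ govern regression under favorable shifts.

Table 1 summarizes the comparison within kernel methods.

| | Misspecification | Covariate shift | Explicit best exponent over sources |
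|---|:-:|:-:|:-:|
| [3, 4] | ✓ | | |
| [5, 7, 12] | | ✓ | |
| [1] | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ |

*Table 1: Scope of the closest results for kernel methods.*

Several tools are borrowed. The use of Assouad's method for sequential designs follows [16], and the bound on random signs is the Salem–Zygmund argument. Sampling proportionally to the square root of the leverage is known in parametric regression [17, 18]. Sampling proportionally to the leverage, and mixing over scales, appear in [19, 20].

Our results concern exponents and leave subpolynomial factors open. As in [1], the algorithm is given $w$. The lower bound in Theorem 1 is proved for every $n$, whereas that in Theorem 3 is proved for infinitely many $n$.

## 4 Proof of Main Theorems

Each lower bound is an application of Proposition 1, and each upper bound is an application of Proposition 2. Constants in $\lesssim$ may depend on the kernel, the marginals, the filter and fixed parameters. They do not depend on $n$, $\lambda$, $\delta$, scale indices, or $\rho\in\mathcal P_r$.

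For $0<\lambda\le1$, put $L_\lambda=L+\lambda$ and $\hat L_\lambda=\hat L+\lambda$. Define the leverage function
$$\ell_\lambda(x)=\|L_\lambda^{-1/2}K_x\|_{\mathcal H}^2=\sup_{0\ne f\in\mathcal H}\frac{f(x)^2}{\|f\|_0^2+\lambda\|f\|_{\mathcal H}^2}.$$
Then $\ell_\lambda\le\kappa^2/\lambda$ and $\int\ell_\lambda\,d\rho^T=\mathcal N(\lambda):=\sum_jt_j/(t_j+\lambda)$. In particular $j\le2\mathcal N(t_j)$. Expansion in eigenfunctions gives, for $f\in\mathcal H$ and $0\le\gamma\le1$,
$$\|f\|_\gamma\le\|f\|_0^{1-\gamma}\|f\|_{\mathcal H}^\gamma,\qquad\|f\|_\gamma\le\|L_\lambda^{(1-\gamma)/2}f\|_{\mathcal H}\le\lambda^{-\gamma/2}\|L_\lambda^{1/2}f\|_{\mathcal H}.\tag{3}$$

### 4.1 Proof of Theorem 1

We need a form of Assouad's lemma in which a few vertices of the hypercube may lie outside $\mathcal P_r$.

**Proposition 1.** *Let Assumption 1 hold and let $\rho^T(\mathcal X_0)=1$. Let $\phi_1,\dots,\phi_N\in\mathcal H$ be orthonormal in $L^2(\rho^T)$ and orthogonal for $\|\cdot\|_\gamma$, with $\|\phi_j\|_\gamma^2\ge A$ and $\Phi:=\sum_j\phi_j^2\le S$ on $\mathcal X_0$. For $\sigma\in\{\pm1\}^N$ put $f_\sigma=h\sum_j\sigma_j\phi_j$. Suppose that*

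*(a) at least $27/28$ of all $\sigma$ satisfy $\|f_\sigma\|_{2r}\le R$ and $\sup_{\mathcal X_0}|f_\sigma|\le G/2$;*

*(b) $11\,Wnh^2(S/N)^{1/q}\le G^2$.*

*Then for every estimator there is $\rho\in\mathcal P_r$ such that $\|\hat f-f_\rho\|_\gamma^2\ge ANh^2/8$ with probability at least $1/10$. For $q=W=1$, the same holds under sequential sampling in $\mathcal X_0$, with $f_\rho$ continuous on $\mathcal X_0$.*

*Proof.* Let $m_\sigma$ be $f_\sigma$ clipped to $[-G/2,G/2]$ on $\mathcal X_0$, and zero elsewhere. In the case of independent sampling, also set $m_\sigma=0$ on the $\rho^T$-null set $\{w=0\}$. Let $y\in\{\pm G\}$ have conditional mean $m_\sigma(x)$, and let $P_\sigma$ be the law of the sample. For the $\sigma$ in (a), this conditional distribution lies in $\mathcal P_r$.

By Hölder's inequality and $\int\Phi\,d\rho^T=N$,
$$\int_{\mathcal X_0\cap\{w>0\}}\Phi\,d\rho^S=\int\Phi\,w^{-1}d\rho^T\le WS^{1/q}N^{1-1/q}.\tag{4}$$
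Under sequential sampling we use $\Phi(x_i)\le S$ instead.

Two laws on $\{\pm G\}$ with means $m,m'\in[-G/2,G/2]$ have
$$\mathrm{KL}\le\chi^2=\frac{(m-m')^2}{G^2-m'^2}\le\frac{4(m-m')^2}{3G^2}.$$
Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Since $|m_\sigma-m_{\sigma^j}|\le2h|\phi_j|$, the chain rule, (4) and (b) give
$$\frac1N\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le\frac{16}{3G^2}Wnh^2(S/N)^{1/q}<\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $P_\sigma$ and $P_{\sigma^j}$ is at most $1/2$.

Draw $\sigma$ uniformly, let $f_{\hat\sigma}$ be a vertex closest to $\hat f$, and let $H$ be the Hamming distance between $\hat\sigma$ and $\sigma$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$, so $\mathbb EH\ge N/4$. As $H\le N$, this gives $\mathbb P(H\ge N/8)\ge1/7$. Some $\sigma$ satisfying (a) therefore has $P_\sigma(H\ge N/8)\ge1/7-1/28>1/10$. Finally,
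$$\|\hat f-f_\sigma\|_\gamma^2\ge\tfrac14\|f_{\hat\sigma}-f_\sigma\|_\gamma^2\ge Ah^2H.\qquad\square$$

**Proof of Theorem 1.** Fix $\alpha\in(\alpha_0,1]$ and $\epsilon>0$. Put $a=\max\{2r,\alpha\}$ in the general case and $a=\max\{2r,\alpha-1/\beta+\epsilon\}$ in the regular case. Take
$$\mathcal X_0=\operatorname{supp}\rho^T,\qquad\phi_j=e_{N+j}\quad(1\le j\le N),\qquad h^2=cN^{-1-a\beta},$$
where $c>0$ is a small constant. Then $A\asymp N^{\beta\gamma}$ and $\|f_\sigma\|_{2r}^2\lesssim cN^{(2r-a)\beta}\le c$.

For continuous $f$, the embedding gives $\sup_{\mathcal X_0}|f|\lesssim\|f\|_\alpha$. Applied to $f=\sum_j\phi_j(x)\phi_j$, it yields $\Phi(x)\lesssim t_{2N}^{-\alpha/2}\Phi(x)^{1/2}$ for $x\in\mathcal X_0$. We may thus take $S\asymp N^{\alpha\beta}$.

In the general case, $|f_\sigma|^2\le h^2NS\lesssim c$ on $\mathcal X_0$ for all $\sigma$. Hence (a) holds for small $c$.

In the regular case, choose a net in $\mathcal X_0$ of radius $N^{-(1+\beta)/2}$ for the distance $\|K_x-K_{x'}\|_{\mathcal H}$, with cardinality $M$ polynomial in $N$. Since $\|f_\sigma\|_{\mathcal H}\lesssim hN^{(1+\beta)/2}$, passing to the net changes $f_\sigma$ by $O(h)$. By Hoeffding's inequality, $|f_\sigma|\le h\sqrt{2S\log(56M)}$ on the whole net for at least $27/28$ of all $\sigma$. For these,
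$$\sup_{\mathcal X_0}|f_\sigma|^2\lesssim cN^{-1-a\beta+\alpha\beta}\log(2N)\le cN^{-\epsilon\beta}\log(2N),$$
so (a) again holds for small $c$.

Put $\nu=1/\beta-(\alpha-1/\beta)/q$. Then $h^2(S/N)^{1/q}\asymp cN^{-\beta(a+\nu)}$, so (b) holds for $N=\lceil n^{1/(\beta(a+\nu))}\rceil$ and small $c$. Proposition 1 gives a squared error of order at least
$$N^{-\beta(a-\gamma)}\asymp n^{-(a-\gamma)/(a+\nu)}.$$
A second application, with $N=1$, $\phi_1=e_1$ and $h^2=c/n$, gives $\zeta^*\le1/2$. Let $\alpha\downarrow\alpha_0$ and $\epsilon\downarrow0$. $\square$

### 4.2 Proof of Theorem 2

To benefit from a shift, the error bound must keep track of where $w$ is small. Define
$$U(\lambda)=\|w\ell_\lambda\|_{L^\infty(\rho^T)},\qquad V(\lambda)=\int w\ell_\lambda\,d\rho^T,\qquad V_\gamma(\lambda)=\int w(x)\|L_\lambda^{-(1+\gamma)/2}K_x\|_{\mathcal H}^2\,d\rho^T(x).$$
Note that $V\lesssim V_\gamma\le\lambda^{-\gamma}V$.

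**Proposition 2.** *Let Assumption 2 hold with $r\le\tau$, and let $0\le\gamma\le\min\{2r,1\}$ and $\delta\in(0,1)$. If $n\ge CU(\lambda)\log(e/\lambda)\log(8/\delta)$ for a sufficiently large constant $C$, then with probability at least $1-\delta$,*
$$\|\hat f_\lambda-f_\rho\|_\gamma^2\lesssim\frac1\delta\left(\lambda^{2r-\gamma}+\frac{\lambda^{-\gamma}V(\lambda)}n\right).$$
*If $\hat L$ commutes with $L$ almost surely, then $\lambda^{-\gamma}V$ may be replaced by $V_\gamma$.*

*Proof.* The operator $Y=w(x)L_\lambda^{-1/2}(K_x\otimes K_x)L_\lambda^{-1/2}$ satisfies $\|Y\|\le U$ and $\mathbb EY^2\preceq ULL_\lambda^{-1}$. The ratio of the trace of $LL_\lambda^{-1}$ to its norm is $O(1/\lambda)$. By Lemma 1, with probability at least $1-\delta/4$,
$$\tfrac12L_\lambda\preceq\hat L_\lambda\preceq\tfrac32L_\lambda.\tag{5}$$
We work on this event. By (3), it implies $\|f\|_\gamma\lesssim\lambda^{-\gamma/2}\|\hat L_\lambda^{1/2}f\|_{\mathcal H}$ for $f\in\mathcal H$.

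Let $f_\lambda\in\mathcal H$ be the projection of $f_\rho$ onto the $e_j$ with $t_j\ge\lambda$, and put $\Delta=f_\rho-f_\lambda$. Then $\|\Delta\|_\gamma\le R\lambda^{r-\gamma/2}$ and $\|\Delta\|_0\le R\lambda^r$. With $\psi(t)=1-tg_\lambda(t)$,
$$\hat f_\lambda-f_\lambda=g_\lambda(\hat L)\xi+g_\lambda(\hat L)\chi-\psi(\hat L)f_\lambda,$$
where
$$\xi=\frac1n\sum_iw(x_i)(y_i-f_\rho(x_i))K_{x_i},\qquad\chi=\frac1n\sum_iw(x_i)\Delta(x_i)K_{x_i}.$$
Let $J_1,J_2,J_3$ be the $\gamma$-norms of the three terms. We use $\|\hat L_\lambda g_\lambda(\hat L)\|\le2E$.

*The term $J_1$.* By (5), $\|L_\lambda^{1/2}g_\lambda(\hat L)L_\lambda^{1/2}\|\le4E$. Hence $J_1\le4E\lambda^{-\gamma/2}\|L_\lambda^{-1/2}\xi\|_{\mathcal H}$, and the last norm has second moment at most $G^2V/n$. In the commuting case, (3) instead gives $J_1\le4E\|L_\lambda^{-(1+\gamma)/2}\xi\|_{\mathcal H}$, and this norm has second moment at most $G^2V_\gamma/n$.

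*The term $J_2$.* Put $D_n^2=n^{-1}\sum_iw(x_i)\Delta(x_i)^2$, so that $\mathbb ED_n^2\le R^2\lambda^{2r}$. The Cauchy–Schwarz inequality gives $\langle\chi,f\rangle_{\mathcal H}\le D_n\|\hat L^{1/2}f\|_{\mathcal H}$ for all $f\in\mathcal H$. Thus $\|\hat L_\lambda^{-1/2}\chi\|_{\mathcal H}\le D_n$ and $J_2\lesssim\lambda^{-\gamma/2}D_n$.

*The term $J_3$.* Write $r=k+\theta$ with $k\ge0$ an integer and $0<\theta\le1$. Since $f_\lambda$ involves only eigenvalues $t_j\ge\lambda$, we have $f_\lambda=L^kL_\lambda^{\theta-1/2}z$ with $\|z\|_{\mathcal H}\le\sqrt2R$. Expand
$$L^k=\hat L^k+\sum_{i=0}^{k-1}\hat L^i(L-\hat L)L^{k-1-i}.$$
The Löwner–Heinz inequality and (5) give $\|\hat L_\lambda^{1/2-\theta}L_\lambda^{\theta-1/2}\|\le\sqrt2$. The contribution of $\hat L^k$ to $\|\hat L_\lambda^{1/2}\psi(\hat L)f_\lambda\|_{\mathcal H}$ is therefore at most
$$2R\,\|\hat L_\lambda^\theta\hat L^k\psi(\hat L)\|\le4RF\lambda^r.$$
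For the other terms, put $B_n=\|L_\lambda^{-1/2}(L-\hat L)\|$. Bounding it by the Hilbert–Schmidt norm gives $\mathbb EB_n^2\le\kappa^2V/n$. We have $\|\hat L_\lambda\hat L^i\psi(\hat L)\|\le2F\lambda$ for $i<k$, and $\|L_\lambda^{\theta-1/2}\|\lesssim\lambda^{-1/2}$. Each of these terms thus contributes $O(\lambda^{1/2}B_n)$. Since $\gamma\le1$, we get $J_3\lesssim\lambda^{r-\gamma/2}+B_n$.

To finish, apply Markov's inequality at level $\delta/4$ to each of the three second moments. $\square$

We now construct the examples. Put $b=\alpha_0\beta>1$ and $\eta=\beta-b>0$. Each target is carried by disjoint finite sets $\mathcal X_k$, $k\ge1$. It is uniform on $\mathcal X_k$ and gives it mass $\pi_k$ proportional to $2^{-k(b-1)}$. We verify three properties.

- **(P1)** Assumptions 3 and 4 hold with the prescribed $\beta$ and $\alpha_0$.
- **(P2)** $\ell_\lambda\lesssim\min\{2^{kb},\lambda^{-\alpha_0}\}$ on $\mathcal X_k$.
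- **(P3)** $\sup_{\rho\in\mathcal P_r}\|f_\rho\|_{a'}<\infty$ for every $0<a'<\mathbf T$.

**Proposition 3.** *For either value of $\mathbf T$, there is an example with (P1)–(P3) in which $\hat L$ always commutes with $L$. Its kernel is regular if $\mathbf T=\alpha_0-1/\beta$.*

*Proof.* Let $N_k=2^{k-1}$, and choose a finite set $\Sigma_k$ of unit vectors in $\mathbb R^{N_k}$ as follows. For $\mathbf T=\alpha_0-1/\beta$, take the standard basis. For $\mathbf T=\alpha_0$, take a $1/2$-net of the sphere that is invariant under permutations and sign changes of coordinates. In both cases the average of $zz^\top$ over $\Sigma_k$ is $I/N_k$.

In the Hilbert sum $\bigoplus_k\mathbb R^{N_k}$, put $\mathcal X_k=2^{-k\eta/2}\Sigma_k$ and $\mathcal X=\{0\}\cup\bigcup_k\mathcal X_k$. This set is compact. Let $K$ be the inner product. With the standard bases, only $O(\varepsilon^{-2/\eta})$ points have norm above $\varepsilon$, so $K$ is regular.

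On the $k$th summand, $L$ is multiplication by $\mu_k=\pi_k2^{-k\eta}/N_k\asymp2^{-k\beta}$. Each $K_x\otimes K_x$ acts within one summand and so commutes with $L$. The eigenfunctions of the $k$th summand vanish outside $\mathcal X_k$, and their squares sum to $N_k/\pi_k\asymp2^{kb}$ on $\mathcal X_k$. Hence $t_j\asymp j^{-\beta}$, and the squared norm of $[\mathcal H]^\alpha\hookrightarrow L^\infty$ is comparable to $\sup_k2^{k(b-\alpha\beta)}$. This proves (P1).

On $\mathcal X_k$ we have $\ell_\lambda\asymp2^{kb}\mu_k/(\mu_k+\lambda)$. The fraction is at most $\min\{1,(\mu_k/\lambda)^{\alpha_0}\}$, which gives (P2).

With the standard bases,
$$\|f_\rho\mathbf 1_{\mathcal X_k}\|_0^2\le G^2\pi_k\asymp\mu_k^{\alpha_0-1/\beta}.$$
With the nets, Assumption 2 implies $f_\rho(2^{-k\eta/2}z)=\langle c_k,z\rangle$ on $\Sigma_k$ for some vector $c_k$. The net property and $|f_\rho|\le G$ force $|c_k|\le2G$, so
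$$\|f_\rho\mathbf 1_{\mathcal X_k}\|_0^2\le4G^2\pi_k/N_k\asymp\mu_k^{\alpha_0}.$$
In both cases $\|f_\rho\|_{a'}^2\lesssim\sum_k\mu_k^{\mathbf T-a'}<\infty$, which is (P3). $\square$

**Proposition 4.** *Take a Sobolev kernel of order $(1+\eta)/2$ on $[0,1]$, and let $\mathcal X_k$ be the odd multiples of $2^{-k}$ in $(0,1)$. Then (P1)–(P3) hold with $\mathbf T=\alpha_0-1/\beta$.*

*Proof.* Each point of $\mathcal X_k$ has mass comparable to $2^{-kb}$. Thus $\max_{\mathcal X_k}f^2\lesssim2^{kb}\|f\|_0^2$, and $\ell_\lambda\lesssim2^{kb}$ on $\mathcal X_k$.

Let $D$ be as in Lemma 2. If $2^{k-1}\ge D$, every $x\in[0,1]$ lies in an interval of length $D2^{1-k}$ containing $D$ consecutive points of $\mathcal X_k$. Lemma 2 and Lagrange interpolation at these points give
$$f(x)^2\lesssim\max_{\mathcal X_k}f^2+2^{-k\eta}\|f\|_{\mathcal H}^2\lesssim2^{kb}\big(\|f\|_0^2+2^{-k\beta}\|f\|_{\mathcal H}^2\big).$$
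Choosing $2^{-k\beta}\asymp\lambda$ completes the proof of (P2).

Integrating (P2) gives $\mathcal N(\lambda)\lesssim\lambda^{-1/\beta}$, hence $t_j\lesssim j^{-\beta}$. Conversely, take the bumps of Lemma 3 with width $2^{-k}$ centered on $\mathcal X_k$. On their span, which has dimension $2^{k-1}$, we have $\|f\|_0^2\gtrsim2^{-k\beta}\|f\|_{\mathcal H}^2$. The min–max principle gives $t_j\gtrsim j^{-\beta}$.

By Bessel's inequality, $\sum_{t_j\ge\lambda}e_j^2\le2\ell_\lambda\lesssim\lambda^{-\alpha_0}$. Summing over dyadic $\lambda$ shows that $\sum_jt_j^\alpha e_j^2$ is bounded for $\alpha>\alpha_0$, so $[\mathcal H]^\alpha$ embeds in $L^\infty$. A single bump $f$ from the family above equals $1$ at an atom, and its support has mass $\lesssim\sum_{i\ge k}2^{i-k}2^{-ib}\lesssim2^{-kb}$. By (3), $\|f\|_\alpha^2\lesssim2^{k(\alpha\beta-b)}$, so the embedding fails for $\alpha<\alpha_0$. This proves (P1).

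Finally, let $f_k$ interpolate $f_\rho$ on $\mathcal X_1\cup\dots\cup\mathcal X_k$ using bumps of width $2^{-k}$. Then
$$|f_k|\le G,\qquad\|f_\rho-f_k\|_0^2\lesssim2^{-k(b-1)},\qquad\|f_k\|_{\mathcal H}^2\lesssim2^{k(\eta+1)}.$$
For $\lambda=2^{-k\beta}$ it follows that
$$\sum_{t_j\le\lambda}\langle f_\rho,e_j\rangle_{L^2}^2\le2\|f_\rho-f_k\|_0^2+2\lambda\|f_k\|_{\mathcal H}^2\lesssim\lambda^{\alpha_0-1/\beta}.$$
Summation over $k$ gives (P3). $\square$

**Proof of Theorem 2.** For $q=\infty$ take $w=1$. For $q<\infty$ take
$$w\propto k^22^{-k(b-1)/q}\quad\text{on }\mathcal X_k,$$
normalized so that $d\rho^S=w^{-1}d\rho^T$ is a probability measure. This $w$ is bounded, and $\int w^{-q}d\rho^T\asymp\sum_kk^{-2q}<\infty$.

We have $\beta\nu_q=1-(b-1)/q$. Using (P2) and splitting at the index $k$ with $2^{-k\beta}\asymp\lambda$, we obtain
$$U(\lambda)\lesssim\lambda^{-(\alpha_0-1/\beta+\nu_q)}\log^2(e/\lambda),\qquad V(\lambda)\lesssim\lambda^{-(\nu_q)_+}\log^3(e/\lambda).$$
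In the examples of Proposition 3, since $\nu_q<1$, we also have
$$V_\gamma(\lambda)\lesssim\sum_k\frac{k^2\mu_k^{1-\nu_q}}{(\mu_k+\lambda)^{1+\gamma}}\lesssim\lambda^{-(\gamma+\nu_q)_+}\log^3(e/\lambda).$$

Because $a\ge\alpha_0-1/\beta$, the prescribed $\lambda$ satisfies $U(\lambda)\lesssim n/\log^2n$. Proposition 2 therefore applies with $\delta=1/\log n$ for large $n$. If $2r<\mathbf T$, then (P3) lets us apply it with $2r$ replaced by any number in $[2r,\mathbf T)$. For every $\epsilon>0$, the squared error is thus at most a power of $\log n$ times
$$\lambda^{a-\gamma-\epsilon}+n^{-1}\lambda^{-(\gamma+\nu_q)_+}.$$
This holds for all $\gamma$ in the examples of Proposition 3, and for $\gamma=0$ in that of Proposition 4. Substituting $\lambda$ gives the exponent $Z_q(a)$. $\square$

### 4.3 Proof of Theorem 3

The function $\Lambda(u)-\eta(u-v)$ is strictly decreasing. It is positive for $0<u<u_q$ and negative for $u_q<u\le1$, and $v\le u_q<1$. The next two propositions treat these two ranges.

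**Proposition 5.** *If $u_q<u\le1$, then $\int\ell_\lambda^{1-v}d\rho^T\lesssim\lambda^{-(u-v)}$. In particular, $\mathcal N(\lambda)\lesssim\lambda^{-u_\infty-\epsilon}$ for every $\epsilon>0$.*

*Proof.* Let $\lambda<1$ and write $|Q|$ for the side length of $Q$. The maximal dyadic cubes with $\rho^T(Q)|Q|^\eta\le\lambda$ form a finite partition. Fix one of them with positive mass.

For $f\in\mathcal H$, the polynomial $P$ of Lemma 2 satisfies
$$\sup_Q|f-P|^2\lesssim\frac{\lambda\|f\|_{\mathcal H}^2}{\rho^T(Q)},\qquad\text{hence}\qquad\int_QP^2d\rho^T\lesssim\|f\|_0^2+\lambda\|f\|_{\mathcal H}^2.$$
Let $k_Q$ be the sum of squares of an orthonormal basis for the polynomials of degree less than $D$ in $L^2(Q,\rho^T)$. Then $\int_Qk_Q\,d\rho^T\le D^d$. Outside one null set, all these polynomials satisfy $P(x)^2\le k_Q(x)\int_QP^2d\rho^T$. Therefore $\ell_\lambda\lesssim k_Q+1/\rho^T(Q)$ almost everywhere on $Q$, and $\int_Q\ell_\lambda\,d\rho^T\lesssim1$. Hölder's inequality gives $\int_Q\ell_\lambda^{1-v}d\rho^T\lesssim\rho^T(Q)^v$.

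The parent $Q'$ of $Q$ has $\rho^T(Q')|Q'|^\eta>\lambda$ and has $2^d$ children. Summing over the partition yields
$$\int\ell_\lambda^{1-v}d\rho^T\lesssim\lambda^{-(u-v)}\sum_{k\ge0}2^{-k\eta(u-v)}\sum_{Q'\in\mathcal D_k}\rho^T(Q')^u.$$
The series converges because $\Lambda(u)<\eta(u-v)$. The last assertion is the case $v=0$. $\square$

**Proposition 6.** *Let $v<u<u_q$. There are arbitrarily small $t>0$, with accompanying $\mu\in[t,1]$ and $N\ge1$, such that $N\mu^vt^{u-v}\ge1$ and the following holds. There exist $\phi_1,\dots,\phi_N\in\mathcal H$ with disjoint supports, orthonormal in $L^2(\rho^T)$, such that*
$$\phi_j^2\le1/\mu\ \text{ on }[0,1]^d,\qquad\Big\|\sum_jc_j\phi_j\Big\|_{\mathcal H}^2\lesssim t^{-1}\sum_jc_j^2.$$
*Consequently $t_N\gtrsim t$.*

*Proof.* Split $\mathcal D_k$ into $3^d$ classes according to position modulo $3$, and keep the class with the largest $\sum_Q\rho^T(Q)^u$. List its masses as $p_1\ge p_2\ge\cdots$. There are at most $2^{kd}$ of them, so
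$$\sum_ip_i^u\le(1+kd)\max_NNp_N^u.$$
Since $\Lambda(u)>\eta(u-v)$, infinitely many $k$ admit an $N$ with $Np_N^u\ge2^{k\eta(u-v)}$. Put $\mu=p_N$ and $t=\mu2^{-k\eta}$.

Center bumps of width $3\cdot2^{-k}$ on the $N$ heaviest cubes of the class. Each equals $1$ on its cube, so its squared $L^2(\rho^T)$ norm is at least $\mu$. Normalize the bumps and apply Lemma 3. The bound on $t_N$ follows from the min–max principle. $\square$

**Proof of Theorem 3.** *Part 1.* Proposition 1 with $N=1$, $\phi_1=1$ and $h^2=c/n$ gives $\zeta^*\le1/2$. This settles the case $\vartheta_q=0$.

Otherwise fix $0<\vartheta<\vartheta_q$ and $\epsilon>0$, and apply Proposition 6 with $u=v+(1-v)\vartheta$. Raising its inequality to the power $1/(1-v)=1+1/q$ gives
$$N^{1+1/q}\mu^{1/q}\ge t^{-\vartheta}.\tag{6}$$
By Proposition 5, $N\le2\mathcal N(t_N)\lesssim t^{-u_\infty-\epsilon}$. Put $a=2r+\vartheta_q-\vartheta+\epsilon$. Using (6), $\mu\ge t$ and $\mathbf T_q\le2r$, we find
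$$N\mu\ge t^{-\vartheta}N^{-1/q}\mu^{1-1/q}\gtrsim t^{\mathbf T_q+\vartheta_q-\vartheta+\epsilon/q}\ge t^a.$$

Apply Proposition 1 with $\mathcal X_0=[0,1]^d$, $S=1/\mu$, $A=1$ and $h^2=ct^a/N$. Disjointness of the supports gives $|f_\sigma|^2\le h^2/\mu\lesssim c$. Since $2r\le1$, (3) gives $\|f_\sigma\|_{2r}^2\lesssim ct^{a-2r}\le c$. Thus (a) holds for small $c$. By (6), $h^2(S/N)^{1/q}\le ct^{a+\vartheta}$, so (b) holds for $n=\lfloor t^{-(a+\vartheta)}\rfloor$.

For infinitely many $n$, the squared error is therefore $\gtrsim n^{-a/(a+\vartheta)}$ with probability at least $1/10$. Let $\vartheta\uparrow\vartheta_q$ and $\epsilon\downarrow0$.

*Part 2.* For finite $q$, write $l_k=\ell_{2^{-k}}$ and define, with norms taken under $\rho^T$,
$$\Psi=1+\sum_{k\ge1}\frac1{2k(k+1)}\left(\frac{l_k^v}{\|l_k^v\|_{L^q}}+\frac{l_k}{\|l_k\|_{L^q}}\right),\qquad d\rho^S=\frac{\Psi\,d\rho^T}{\int\Psi\,d\rho^T}.$$
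Since $\Psi\ge1$ and $\|\Psi\|_{L^q}\le2$, we have $w\le2/\Psi\le2$ and $W\le2$. Keeping one summand of $\Psi$ at a time and using $vq=1-v$, we get
$$V(2^{-k})\lesssim k^2\Big(\int l_k^{1-v}d\rho^T\Big)^{1/(1-v)},\qquad U(2^{-k})\lesssim k^2\|l_k\|_{L^q}\lesssim k^2\,\mathcal N(2^{-k})^{1/q}\,2^{k(1-1/q)}.$$
Both $U$ and $V$ are nonincreasing in $\lambda$. By Proposition 5, for every $\epsilon>0$,
$$V(\lambda)\lesssim\lambda^{-\vartheta_q-\epsilon},\qquad U(\lambda)\lesssim\lambda^{-\mathbf T_q-\vartheta_q-\epsilon}.$$
For $q=\infty$ and $w=1$ the same bounds hold, because $V=\mathcal N$ and $U\le\kappa^2/\lambda$.

Choose $\epsilon$ with $s(2r+\vartheta_q+\epsilon)<1$. Then Proposition 2 applies with $\lambda=n^{-s}$ and $\delta=1/\log n$, and it gives the exponent $sr$.

*Part 3.* If $u_\infty=0$, then $0\le\Lambda(u)\le\Lambda(u')<\eta u'$ for all $0<u'<u$. Hence $\Lambda=0$ and $\vartheta_q=0$, as claimed.

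If $u_\infty>0$, continuity gives $\Lambda(u_\infty)=\eta u_\infty$. Put $\bar u=v+(1-v)u_\infty$, which lies strictly between $u_\infty$ and $1$. Convexity and $\Lambda(1)=0$ imply
$$\Lambda(\bar u)\le(1-v)\Lambda(u_\infty)=\eta(\bar u-v),$$
with equality exactly when $\Lambda$ is affine on $[u_\infty,1]$. Thus $u_q\le\bar u$, which means $\vartheta_q\le u_\infty$, and equality holds in exactly that case.

Finally, let Assumption 3 hold. The bound $j\le2\mathcal N(t_j)\lesssim t_j^{-u_\infty-\epsilon}$ gives $1/\beta\le u_\infty$. For $0<u<u_\infty$, Proposition 6 with $v=0$ gives arbitrarily small $t$ with $t\lesssim N^{-\beta}\le t^{u\beta}$. Hence $u\le1/\beta$, and so $u_\infty=1/\beta$. $\square$

## Appendix

We first quote the operator Bernstein inequality of Minsker and Tropp, in the form given in [3, Theorem 27].

**Lemma 1.** *Let $Y,Y_1,\dots,Y_n$ be independent, identically distributed self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|Y\|\le B$ almost surely and $\mathbb EY^2\preceq M$, where $M\neq0$ is positive and of trace class. Put $g=\log(2e\operatorname{Tr}M/\|M\|)$. For $z\ge1$, with probability at least $1-2e^{-z}$,*
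$$\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|\le\frac{4zBg}{3n}+\sqrt{\frac{2z\|M\|g}{n}}.$$

The other two lemmas are standard facts about $\mathcal H=H^m([0,1]^d)$, the space of restrictions of functions in $H^m(\mathbb R^d)$. Recall that $\eta=2m-d>0$, and fix an integer $D>m$.

**Lemma 2.** *For every $f\in\mathcal H$ and every cube $Q\subset[0,1]^d$ of side $\omega$, there is a polynomial $P$ of degree less than $D$ with $\sup_Q|f-P|\lesssim\omega^{\eta/2}\|f\|_{\mathcal H}$.*

*Proof.* Extend $f$ to $\mathbb R^d$ with comparable norm. Split it as $f_1+f_2$, where $f_1$ contains the frequencies of modulus at most $1/\omega$. By the Cauchy–Schwarz inequality on the Fourier side, $\|f_2\|_\infty\lesssim\omega^{\eta/2}\|f\|_{\mathcal H}$, and all derivatives of $f_1$ of order $D$ are $O(\omega^{\eta/2-D}\|f\|_{\mathcal H})$. Take $P$ to be the Taylor polynomial of $f_1$ at a point of $Q$. $\square$

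Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/6,1/6]^d$ and is supported in $(-1/2,1/2)^d$. The *bump of width* $\omega$ *centered at* $z$ is $\varphi((\cdot-z)/\omega)$.

**Lemma 3.** *Let $0<\omega\le3$, and let finitely many points $z_j$ be $\omega$-separated in the maximum norm. The bumps $\varphi_j$ of width $\omega$ centered at these points have disjoint supports, and*
$$\Big\|\sum_jc_j\varphi_j\Big\|_{\mathcal H}^2\lesssim\omega^{-\eta}\sum_jc_j^2.$$

*Proof.* Disjointness follows from the support of $\varphi$. For $f=\sum_jc_j\varphi_j$, scaling gives
$$\|f\|_{L^2(\mathbb R^d)}^2\lesssim\omega^d\sum_jc_j^2,\qquad\|f\|_{H^D(\mathbb R^d)}^2\lesssim\omega^{d-2D}\sum_jc_j^2.$$
Apply $\|f\|_{H^m}\le\|f\|_{L^2}^{1-m/D}\|f\|_{H^D}^{m/D}$ and restrict to the cube. $\square$
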